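\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathds 1}
\newcommand{\x}{\mathbf x}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Exact Variance and Limit Laws of Infinite Breiman Random Forests - Consequences for Imbalanced Classification}
\author{Claude}
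\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit asymptotic variances are known for random forests whose partitions ignore the labels. We obtain the variance and the limit law of Breiman's forest, with greedy CART cuts, no sample splitting and a polynomially growing number of leaves. The results hold at depths where the cuts still follow the signal. They cover additive models for every number of candidate features, and general smooth models when all features are candidates, under non-degeneracy conditions. The variance is produced by the positions of the cuts, and the noise inside the leaves is negligible. It grows as the cube root of the subsample size, is polynomially larger than for centered forests, and has an exact constant given by Chernoff's distribution. With at least two candidate features, the forest is asymptotically normal if and only if the subsampling fraction tends to zero. In particular, the bootstrap forest is not asymptotically normal. For imbalanced data, undersampling the majority class in each tree and correcting the odds acts as an explicit reduction of the subsample size. The gain in variance stays bounded as the minority class becomes rare.
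\end{abstract}

\section{Introduction}

\subsection{Motivation and context}

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$. The random forest of \citet{breiman} estimates
\[
\mu(\x)=\P(Y=1\mid X=\x)
\]
by averaging CART trees grown on resamples of $n$ observations. We ask how much this estimate fluctuates, and with which law.

The general central limit theorems (CLT) for forests are normalized by a variance that is left unevaluated. Explicit answers are available for simplified models. \citet{mstw} studied centered forests, which cut each cell in the middle of a randomly chosen side. For trees of depth $k$ grown on subsamples of size $s$, they proved a CLT with variance of order
\begin{equation}\label{eq:centered}
\frac{2^k}{n\,k^{(d-1)/2}},
\end{equation}
which does not involve $s$. They also studied rebalancing followed by an odds correction, and found a variance ratio $O(p)$, where $p=\P(Y=1)$, when the original and rebalanced samples have the same size. Their simulations suggested that both findings carry over to Breiman's forests. They left open the problem of a CLT with a closed-form rate when the cuts depend on the data.

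We solve this problem in the range of depths where CART is guided by the signal, and the answer is not \eqref{eq:centered}. The reason can be seen in one cell with side $h$ and $N$ sample points. CART misplaces its cut by a fraction $\delta\approx(Nh^2)^{-1/3}$ of the side, which moves the prediction by about $h\delta$. The noise in the average of the labels is only $N^{-1/2}=h\delta^{3/2}$. Centered trees have the second fluctuation alone. We show that the first one survives averaging over the forest, and we compute what remains of it.

Section~\ref{sec:main} defines the forest and states the two main theorems. Section~\ref{sec:imb} treats imbalanced classification. The proofs are in Appendices~\ref{app:main} to~\ref{app:imb}.

\subsection{Main contributions}

Let $m$ be the number of candidate features at each node (\texttt{mtry}). We consider $2^k=s^\beta$ leaves with $0<\beta<m/(m+2)$. For $m=d$, this is every exponent below the one that is minimax for Lipschitz functions.

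Theorem~\ref{th:clt} is a CLT with an explicit rate and an exact constant, valid whenever $s/n\to0$. For $m\ge2$ the variance is of order
\[
\frac{s^{1/3}}{n}\,2^{2k(d-1)/(3d)} .
\]
To our knowledge, this is the first exact variance for a forest of unmodified CART trees of growing depth.

Theorem~\ref{th:law} gives the law of the prediction for every $s\le n$ and for the bootstrap. When $m\ge2$ and $s/n$ stays away from zero, every limit law has tails at most $Ce^{-ct^3}$, so none is Gaussian. When $m=1$, the trees are diverse enough to restore normality, even under the bootstrap.

Theorems~\ref{th:is} and~\ref{th:small} compare rebalanced and ordinary forests built from the same data. Apart from moving the population cuts, rebalancing multiplies the variance by $\gamma^{1/3}$ if it is redone for each tree and by $\gamma^{-2/3}$ if it is done once, where $\gamma\le1$ is explicit and $s/n\to0$. No gain of order $p$ occurs.

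We do not treat fully grown trees, irrelevant features, or general non-additive models when $m<d$. Our limit theorems are centered at the expected prediction.

\subsection{Related Work}

\paragraph{Limit theorems for forests.} \citet{mentch}, \citet{wager} and \citet{peng} prove asymptotic normality through U-statistics, under conditions such as honesty or small subsamples, without evaluating the variance for CART. Besides \citet{mstw}, explicit variances are known for Mondrian forests \citep{mondrian}. For CART forests, consistency and risk bounds are due to \citet{sbv}, \citet{chi} and \citet{kt}. \citet{csw} prove inconsistency for one covariate and bounded node sizes. \citet{cky} list distributional approximation without balance conditions as an open problem for CART-based causal trees and forests. \citet{mei} study how population CART allocates its cuts among the coordinates. Lemma~\ref{lem:counts} is an estimate of that kind, proved with an exponential potential in the spirit of \citet{ptw}.

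\paragraph{Cube-root asymptotics.} The cut of a single stump converges at the cube-root rate to Chernoff's distribution \citep{by,bm}, an instance of the theory of \citet{kp}. \citet{by} also analyze subagged stumps near the cut. \citet{bds} show that averaging cube-root estimators over disjoint blocks of size $s$ gives variance of order $s^{1/3}/n$. These are the closest earlier results. We deal with a growing number of nested cuts that displace one another, with overlapping resamples, and with feature sampling. The likeness of the bootstrap to half-sampling is discussed by \citet{fh}. Lemma~\ref{lem:argmax}(ii) is obtained by differentiating an expected maximum, as in \citet{pimentel}; see also \citet{lp}.

\paragraph{Imbalanced learning with random forests.} Rebalancing within each tree goes back to \citet{chen}. The odds correction is studied for forests by \citet{mayala} and \citet{mstw}. \citet{sakho} describe how class weights move the population cuts of CART.

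\medskip
\noindent\textbf{Notation}: A box is a product of intervals, and $|A|$ is its volume. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathcal W_2$ for the quadratic Wasserstein distance between the laws of two random variables. Chernoff's distribution is the law of $\zeta=\argmax_t\{B(t)-t^2\}$, where $B$ is a two-sided Brownian motion.

\section{Infinite Breiman Random Forests}\label{sec:main}

\subsection{Preliminaries}

Let $d\ge2$ and let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Denote by $P$ their law and by $f$ the density of $X$. Fix $\x\in(0,1)^d$ and $m\in\{1,\dots,d\}$, and put
\[
a_j=\partial_j\mu(\x),\qquad \sigma^2=\mu(\x)(1-\mu(\x)).
\]
For a box $A$, let $\bar\mu(A)=\E[Y\mid X\in A]$. A cut at $t$ along coordinate $j$ divides $A$ into $A^-=A\cap\{z_j\le t\}$ and $A^+=A\setminus A^-$. Up to a factor $2$, its Gini gain is
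\[
G_A(j,t)=\frac{P(A^-)P(A^+)}{P(A)}\big(\bar\mu(A^-)-\bar\mu(A^+)\big)^2 .
\]

\noindent\textbf{Breiman Random Trees algorithm:}
\begin{enumerate}
\item[(i)] Draw $s\le n$ observations without replacement, or draw a bootstrap sample of size $n$. \emph{For the bootstrap we set $s=n/2$ in all formulas.} In both cases, $\rho=s/n$.
\item[(ii)] Start from $[0,1]^d$. At each node $A$, draw $m$ distinct candidate coordinates uniformly.
\item[(iii)] Cut at a maximizer, over the candidates $j$ and all $t$, of the gain $\widehat G_A(j,t)$ computed from the resample. The gain is $0$ if a child is empty. Ties are resolved by any measurable rule that ignores the order of the observations.
\item[(iv)] Stop at depth $k$, or earlier if all gains vanish.
\item[(v)] The prediction $T$ is the mean label of the resample in the leaf containing $\x$.
\end{enumerate}

\begin{dfn}
The infinite Breiman forest is $\hmu(\x)=\E[T\mid Z_1,\dots,Z_n]$.
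\end{dfn}

We call the sequence $M=(M_1,M_2,\dots)$ of candidate sets met by $\x$ a \emph{path}, and write $\E_M$ for the average over paths. Running the algorithm along a path with $G$ in place of $\widehat G$ gives the \emph{population cells} $A_0\supset A_1\supset\cdots\ni\x$. Let $K_j(l)$ be the number of cuts along $j$ among the first $l$, and $K_j=K_j(k)$. The $r$-th cut along $j$ is called the cut $(j,r)$. Its position is $\theta_{j,r}$. Its \emph{face} $F_{j,r}\subset[0,1]^{d-1}$ is the product of the other sides of the cell that it divides. None of these objects depends on the data.

\subsection{Asymptotic normality and exact variance}

We work under four conditions.

\begin{enumerate}
\item[\textbf{(H0)}] \textbf{Smoothness Condition:} $f$ and $\mu$ are $C^4$ on $[0,1]^d$, with $f>0$ and $0<\mu<1$.

\item[\textbf{(H1)}] \textbf{Signal Condition:} The derivative of $t\mapsto\E[Y\mid X_j=t,\,X_{-j}\in F]$ is bounded away from zero, uniformly in $j$, $t$ and the box $F$. Here $X_{-j}$ is $X$ without its $j$-th coordinate $X_j$.

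\item[\textbf{(H2)}] \textbf{Regular point Condition:} There is $\kappa>0$ such that the following holds on every path, for every cut $(j,r)$. Let $A$ be the cell that it divides and $h$ the length of its $j$-th side.
\begin{enumerate}
\item[(a)] For all $t$, $G_A(j,t)\le\big(1-\kappa(t-\theta_{j,r})^2/h^2\big)G_A(j,\theta_{j,r})$, and $G_A(i,t)\le(1-\kappa)G_A(j,\theta_{j,r})$ for every other candidate $i$.
\item[(b)] The position $\theta_{j,r}$ does not depend on the path.
\item[(c)] $|x_j-\theta_{j,r}|\ge\kappa r^{-2}2^{-r}$.
\end{enumerate}

\item[\textbf{(G1)}] \textbf{Tree complexity Condition:} $s\to\infty$ and $s^{\varepsilon}\le2^k\le s^{m/(m+2)-\varepsilon}$ for some $\varepsilon>0$.
\end{enumerate}

For independent covariates, \textbf{(H1)} says that no partial derivative of $\mu$ vanishes. Condition \textbf{(H2)} concerns only $P$ and $\x$. Part (a) excludes ties in the population criterion, and part (b) is automatic when $m=d$. The next proposition verifies the conditions in two families. Call $\lambda\in\R^d$ \emph{non-resonant} if its entries are nonzero and no $|\lambda_i/\lambda_j|$ with $i\ne j$ is an integer power of $2$.

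\begin{prp}\label{prp:ex}
Assume \textbf{(H0)}. In each case below, \textbf{(H1)} holds and \textbf{(H2)} holds for almost every $\x$.
\begin{enumerate}
\item[(i)] \textup{(Additive models, any $m$.)} $X$ is uniform and $\mu(z)=\lambda_0+\sum_j\lambda_j\mu_j(z_j)$, with $\lambda$ outside a null set. Each $\mu_j$ has a nonvanishing derivative, and on each interval produced by repeated optimal cutting of $[0,1]$, its one-dimensional gain has a unique maximizer, with nonzero second derivative. For the linear model $\mu_j(t)=t$, every non-resonant $\lambda$ is allowed.
\item[(ii)] \textup{(An open set of general models, $m=d$.)} After a rescaling of $f$ and an affine transformation of $\mu$, the pair $(f,\mu)$ lies in a small enough $C^4$ neighborhood of $(1,\lambda\cdot z)$, with $\lambda$ non-resonant.
\end{enumerate}
\end{prp}

Additive models with uniform covariates are the setting of \citet{sbv}. Case (ii) contains the logistic model $\operatorname{logit}\mu(z)=\lambda_0+\tau\lambda\cdot z$ with uniform $X$ and small $\tau\ne0$, for every $\lambda_0$ and after every change of the class proportions.

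We now define the constant. Put $y_{j,0}=1/2$ and
\[
y_{j,r}=y_{j,r-1}+2^{-r-1}\sign(x_j-\theta_{j,r}),\qquad \omega_j(i,r)=2\dist(2^{i-1}y_{j,r},\mathbb Z).
\]
Given the path, let $\varphi_{j,r}$ be the density of $\sum_{i\le r}\omega_j(i,r-1)|F_{j,i}|^{-1/3}\zeta_i$, where the $\zeta_i$ are independent Chernoff variables. Set
\begin{align}
H_{j,k}&=\sum_{r=1}^k\int_{\R}\int_{[0,1]^{d-1}}\left(\E_M\left[\1\{r\le K_j\}\,\omega_j(r,K_j)\,\varphi_{j,r}(u)\,\frac{\1\{z\in F_{j,r}\}}{|F_{j,r}|}\right]\right)^2dz\,du,\label{eq:H}\\
v_n&=\frac{s^{1/3}}{n}\sum_{j=1}^d\left(\frac{2\sigma^2|a_j|}{f(\x)}\right)^{2/3}H_{j,k}.\label{eq:v}
\end{align}
The numbers $H_{j,k}$ depend only on the population cells. Their order will be expressed through
\[
\begin{array}{lll}
\Lambda=2^{(d-1)/(3d)},&R_k=\Lambda^{2k},&\text{if }m\ge2,\\[3pt]
\Lambda=\big(1+(d-1)2^{1/3}\big)/d,\quad&R_k=\Lambda^{2k}k^{-(d-1)/2},\quad&\text{if }m=1.
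\end{array}
\]

\begin{thm}\label{th:clt}
Assume \textbf{(H0)}, \textbf{(H1)}, \textbf{(H2)} and \textbf{(G1)}. Then $v_n\asymp s^{1/3}R_k/n$. If $s/n\to0$, then $\Var\hmu(\x)\sim v_n$ and
\[
\frac{\hmu(\x)-\E\hmu(\x)}{\sqrt{v_n}}\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. Under \textbf{(G1)}, $v_n$ exceeds \eqref{eq:centered} by a positive power of $s$. The centered rate therefore fails for Breiman's forest, already in the linear model and for every $m$. For $m\ge2$,
\[
v_n\asymp\frac{2^k}{n}\big(s\,2^{-k(d+2)/d}\big)^{1/3}.
\]
Thus, for $m=d$, the exponent $d/(d+2)$ in \textbf{(G1)} is exactly the one at which $v_n$ meets $2^k/n$.

Table~\ref{tab} compares the rates. They are hard to tell apart on a log-log plot: with $d=m=2$, $s=n^{0.9}$ and $2^k=n^{0.3}$, the slope is $-0.6$, against $-0.7$ for \eqref{eq:centered}.

\begin{table}[ht]
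\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
&\textbf{Order of the variance}&\textbf{Origin}\\
\midrule
Centered \citep{mstw}&$2^k/(n\sqrt k)$&leaves\\
Breiman, $m=1$&$s^{1/3}\big((1+2^{1/3})/2\big)^{2k}/(n\sqrt k)$&cuts\\
Breiman, $m=2$&$s^{1/3}2^{k/3}/n$&cuts\\
\bottomrule
\end{tabular}
\caption{Variance of the infinite forest in dimension $d=2$.}\label{tab}
\end{table}

The centering cannot in general be replaced by $\mu(\x)$. In the linear model with $m=d$, the population tree predicts the value of $\mu$ at the center of a dyadic cell. Its error is typically of order $2^{-k/d}$, which is much larger than $\sqrt{v_n}$.

\subsection{The limit law for large subsamples and for the bootstrap}

The limit law comes from a model in which each cut is displaced by Brownian noise. Let $W=(W_{j,r})$ be independent white noises on $\R\times[0,1]^{d-1}$. Given a path, put
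\[
b_{j,r}=\left(\frac{16\sigma^2}{s f(\x)a_j^2|F_{j,r}|}\right)^{1/3},\qquad B_{j,r}(u)=\frac1{\sqrt{|F_{j,r}|}}\int_0^u\!\int_{F_{j,r}}dW_{j,r}.
\]
Each $B_{j,r}$ is a standard two-sided Brownian motion. The displacement of the cut $(j,r)$ is defined recursively by
\begin{equation}\label{eq:D}
D_{j,r}=\argmax_{u\in\R}\Big\{B_{j,r}(u)-b_{j,r}^{-3/2}(u-E_{j,r-1})^2\Big\}.
\end{equation}
Here $E_{j,r}$ is the mean of the displacements of the two endpoints of the $j$-th side after $r$ cuts along $j$. The endpoints $0$ and $1$ are not displaced. With $W'$ an independent copy of $W$, let
\[
\Gamma(W)=\E_M\Big[\sum_{j}a_jE_{j,K_j}\Big],\qquad \Gamma_\rho=\E\Big[\Gamma\big(\sqrt\rho\,W+\sqrt{1-\rho}\,W'\big)\,\Big|\,W\Big].
\]
The noise $W$ stands for the data and $W'$ for the resampling.

\begin{thm}\label{th:law}
Assume \textbf{(H0)}, \textbf{(H1)}, \textbf{(H2)} and \textbf{(G1)}. For every subsample size $s\le n$, and for the bootstrap,
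\begin{equation}\label{eq:law}
\mathcal W_2\big(\hmu(\x)-\E\hmu(\x),\,\Gamma_\rho\big)=o(\sqrt{v_n}),\qquad\Var\hmu(\x)\sim\Var\Gamma_\rho\asymp\frac{s^{1/3}R_k}{n}.
\end{equation}
Let $U_n=(\hmu(\x)-\E\hmu(\x))/\sqrt{\Var\hmu(\x)}$.
\begin{enumerate}
\item[(i)] If $m\ge2$ and $\liminf\rho>0$, every limit point $U$ of $U_n$ in distribution has variance $1$ and satisfies $\P(|U|>t)\le Ce^{-ct^3}$. Hence no limit point is Gaussian.
\item[(ii)] If $m=1$ and $\limsup\rho<1$, then $U_n\overset d\to\mathcal N(0,1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. For $m\ge2$, the two theorems show that the forest is asymptotically normal if and only if $s/n\to0$. The bootstrap has $\rho=1/2$. Replacing it by small subsamples, as the theory of forests usually does, therefore changes the type of the limit law.

\section{Breiman forests for imbalanced classification}\label{sec:imb}

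\subsection{Rebalanced and importance sampling forests}

Let $p=\P(Y=1)$, fix a target proportion $p'\in(p,1)$, and put $\pi=p(1-p')/(p'(1-p))$. Attach a mark $\xi_i\in\{0,1\}$ to each observation. If $Y_i=1$ then $\xi_i=1$. If $Y_i=0$ then $\xi_i=1$ with probability $\pi$, independently. A rebalanced tree discards the observations with $\xi_i=0$ from its resample. In \emph{per-tree rebalancing}, the marks are redrawn for each tree, as in the balanced forests of \citet{chen}. In \emph{one-time rebalancing}, all trees share the same marks. Let $\hmu_{\rm RB}(\x)$ be the resulting infinite forest.

The retained observations follow the \emph{rebalanced law}. Its covariate density is proportional to $f'$ and its regression function is $\mu'$, where
\[
f'=\big(\mu+\pi(1-\mu)\big)f,\qquad\mu'=\frac{\mu}{\mu+\pi(1-\mu)}.
\]
We have $\mu=g(\mu')$ with $g(u)=\pi u/(1-u+\pi u)$.

\begin{dfn}
The importance sampling forest is $\hmu_{\rm IS}(\x)=g(\hmu_{\rm RB}(\x))$.
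\end{dfn}

\subsection{Asymptotic properties of the importance sampling forest}

Define
\[
\gamma=\frac{1-\mu'(\x)}{1-\mu(\x)}\in(0,1).
\]

\begin{thm}\label{th:is}
Assume \textbf{(H0)}, \textbf{(H1)} and \textbf{(G1)}, and assume \textbf{(H2)} for the rebalanced law. Then Theorems~\ref{th:clt} and~\ref{th:law} hold for $\hmu_{\rm IS}(\x)$, with the population cells of the rebalanced law, the original values of $\sigma^2$, $f(\x)$ and $a_j$, and with $(s,n)$ replaced by
\[
(\gamma s,\,n)\ \text{ for per-tree rebalancing},\qquad(\gamma s,\,\gamma n)\ \text{ for one-time rebalancing}.
\]
In particular, let $v_n'$ be \eqref{eq:v} with $H_{j,k}$ computed from the rebalanced cells. If $s/n\to0$, then $\hmu_{\rm IS}(\x)$ is asymptotically normal, with variance equivalent to $\gamma^{1/3}v_n'$ in the first case and to $\gamma^{-2/3}v_n'$ in the second.
\end{thm}

The proof is in Appendix~\ref{app:imb}. Apart from the change of cells, per-tree rebalancing has the same effect at $\x$ as a smaller subsample. It lowers the variance only because $v_n$ increases with $s$, a dependence that \eqref{eq:centered} does not have.

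\subsection{Comparison of the two forests for small $p$}

Fix positive $C^4$ class-conditional densities $f_0,f_1$ and the target $p'$, and let $p$ vary. The rebalanced law then does not depend on $p$.

\begin{thm}\label{th:small}
Assume \textbf{(G1)}, and assume \textbf{(H1)} and \textbf{(H2)} for the rebalanced law. There is a constant $C$, independent of $p$, with the following property. For every $p<p'$ such that the original law satisfies \textbf{(H2)}, and for both kinds of rebalancing,
\[
\frac1C\le\liminf_{n\to\infty}\frac{\Var\hmu_{\rm IS}(\x)}{\Var\hmu(\x)}\le\limsup_{n\to\infty}\frac{\Var\hmu_{\rm IS}(\x)}{\Var\hmu(\x)}\le C.
\]
\end{thm}

The proof is in Appendix~\ref{app:imb}. The logistic example following Proposition~\ref{prp:ex} meets these conditions for each $p$ at almost every $\x$. There is no conflict with the ratio $O(p)$ of \citet{mstw}. As they point out, their comparison gives both forests $n$ observations, so the rebalanced forest sees $p'/p$ times more minority examples. Here both forests use the same data.

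\appendix

\section{Proof of Theorems~\ref{th:clt} and~\ref{th:law}}\label{app:main}

The four conditions are in force and $s$ is large. By \textbf{(G1)}, $k\asymp\log s$. We write $u\lesssim v$, or $u=\widetilde O(v)$, if $|u|\le(\log s)^Cv$. An event holds \emph{with overwhelming probability} if its complement has probability $O(s^{-N})$ for every $N$. All bounds are uniform over paths and over $n\ge s$. Put
\[
\bar T=\E_MT,\qquad t_0=\E_M\bar\mu(A_k),\qquad S=s^{-1/3}\Lambda^k,
\]
\[
\beta_j(l)=s^{-1/3}2^{(l-K_j(l))/3},\qquad\beta(l)=\max_j\beta_j(l).
\]
The last two quantities are nondecreasing in $l$. Note that $1<\Lambda<2^{1/3}$, so $S\le s^{-c}$.

\subsection{Outline of the proof}

The theorems follow from two propositions, proved in Sections~\ref{app:gamma} and~\ref{app:coupling}.

\begin{prp}[\textbf{The limit variable}]\label{prp:gamma}\leavevmode
\begin{enumerate}
\item[(i)] $\E\Gamma_\rho=0$ and $\|\Gamma_\rho\|_q\le Cq^{1/3}S$ for all $q\ge1$.
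\item[(ii)] $\sum_jH_{j,k}\asymp R_k$. The projection of $\Gamma_\rho$ on the first Wiener chaos has variance $v_n$, and $\Var\Gamma_\rho\le(1+C\rho)v_n$.
\item[(iii)] If $m=1$ and $\limsup\rho<1$, then $\Gamma_\rho/\sqrt{\Var\Gamma_\rho}\overset d\to\mathcal N(0,1)$.
\end{enumerate}
\end{prp}

\begin{prp}[\textbf{Coupling}]\label{prp:coupling}
We have $\|\bar T-t_0\|_4\le CS$. For every fixed $N$,
\[
\mathcal W_2(\hmu(\x)-t_0,\Gamma_\rho)=O(k^{-N}S).
\]
\end{prp}

\begin{proof}[Proof of Theorems~\ref{th:clt} and~\ref{th:law}]
The order of $v_n$ is given by Proposition~\ref{prp:gamma}(ii). The ratio $V=v_n/\rho$ does not depend on $n$, and $ck^{-d}S^2\le V\le CS^2$. If $\rho\to0$, then $\Gamma_\rho/\sqrt{v_n}$ is within $o(1)$ in $L^2$ of its first chaos, which is standard normal. So Theorem~\ref{th:clt} follows from \eqref{eq:law}. The variance statement in \eqref{eq:law} follows from the Wasserstein bound. To prove that bound we pass to subsequences and distinguish two cases.

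If $\rho\ge k^{-3d}$, the bound follows from Proposition~\ref{prp:coupling}, since centering does not increase $\mathcal W_2$.

If $\rho<k^{-3d}$, the forest is a U-statistic with kernel $\bar T=\bar T(Z_1,\dots,Z_s)$. Let $T_1(Z_1)=\E[\bar T\mid Z_1]-\E\bar T$ and $V_1=s\E T_1^2$. The decomposition of \citet{hoeffding} gives, for every $n\ge s$,
\begin{equation}\label{eq:hoeff}
\hmu(\x)-\E\hmu(\x)=\rho\sum_{i=1}^nT_1(Z_i)+\mathcal R,\qquad\E\mathcal R^2\le\rho^2\Var\bar T\le C\rho^2S^2.
\end{equation}
The two terms are orthogonal and the first has variance $\rho V_1$.

Since $V_1$ does not depend on $n$, we may compute it with the auxiliary sample size $sk^{2d}$. That size falls under the first case, so the corresponding forest has variance $k^{-2d}V(1+o(1))$. By \eqref{eq:hoeff}, $V_1=V(1+o(1))+O(k^{-2d}S^2)\sim V$.

Return to the actual $n$. Then $\rho V_1\sim v_n$ and $\E\mathcal R^2=o(v_n)$. Let $d_1,\dots,d_s$ be the Doob martingale differences of $\bar T$. Since $\E[d_i\mid Z_i]=T_1(Z_i)$, the inequalities of Jensen and Burkholder give
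\[
s\E T_1^4\le\sum_i\E d_i^4\le C\|\bar T-\E\bar T\|_4^4\le CS^4 .
\]
The Lyapunov ratio of the sum in \eqref{eq:hoeff} is thus $\rho\,s\E T_1^4/V_1^2\le C\rho k^{2d}\to0$. Hence $(\hmu(\x)-\E\hmu(\x))/\sqrt{v_n}$ converges to $\mathcal N(0,1)$ in law and in second moment, and so in $\mathcal W_2$. This proves \eqref{eq:law}.

If $m\ge2$ and $\liminf\rho>0$, then $\Var\Gamma_\rho\asymp S^2$. By Proposition~\ref{prp:gamma}(i) and uniform integrability, every limit point has variance $1$ and $\|U\|_q\le Cq^{1/3}$ for all $q$. This gives Theorem~\ref{th:law}(i). Part (ii) follows from Proposition~\ref{prp:gamma}(iii).
\end{proof}

\subsection{Preliminary results}

We use the following known facts.
\begin{enumerate}
\item[(F1)] The maximizer $\zeta$ is almost surely unique. It is symmetric, has a bounded density, and $\P(|\zeta|>t)\le Ce^{-ct^3}$ \citep{groeneboom}. By stationarity of increments, $\argmax_t\{B(t)-(t-u)^2\}$ has the law of $u+\zeta$.
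\item[(F2)] The map $\Gamma\mapsto\Gamma_\rho$ on functionals of white noise multiplies the $i$-th chaos by $\rho^{i/2}$, and is a contraction from $L^2$ to $L^{1+1/\rho}$. Functionals of two Brownian motions with constant correlation $\varrho\ge0$ have correlation at most $\varrho$ in absolute value \citep[Chapters 4, 5 and 10]{janson}.
\item[(F3)] Let $\chi_i$ be independent centered vectors in $\R^{N}$, let $\eta>0$, and put $\Delta=N\eta^{-3}\sum_i\E|\chi_i|^3$. Then $\sum_i\chi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $C\Delta(1+|\log\Delta|/N)$. This is Yurinskii's coupling \citep[Chapter 10]{pollard}. Two centered Gaussian vectors can be coupled with mean squared distance at most the trace norm of the difference of their covariances \citep{ps}.
\item[(F4)] For fixed $N$, Lyapunov's condition implies the CLT for centered $N$-dependent triangular arrays whose entries are uncorrelated \citep{orey}.
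\end{enumerate}

\begin{lem}[\textbf{Location of a maximum}]\label{lem:argmax}\leavevmode
\begin{enumerate}
\item[(i)] Let $w$ be any function. If $t$ maximizes $w(\cdot)-(\cdot-u)^2$ up to an error $\tau$, and $t'$ maximizes $w(\cdot)-(\cdot-u')^2$, then $2(u'-u)(t-t')\le\tau$. In particular, exact maximizers are nondecreasing in $u$.
\item[(ii)] For every continuous $\chi$ with compact support, $\E[\zeta\int\chi\,dB]=\frac12\E\chi(\zeta)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), add the two optimality inequalities. For (ii), let $I(t)=\int_0^t\chi$. We differentiate $\E\max_t\{B(t)-t^2+ut+vI(t)\}$ at $v=0$, once by the Cameron--Martin formula and once by the envelope theorem. This gives
\[
\E\Big[\max_t\{B(t)-t^2+ut\}\int\chi\,dB\Big]=\E I(\zeta+u/2).
\]
Now differentiate at $u=0$. The envelope theorem applies because the maximizer is unique. The difference quotients of the maximum are dominated by $\sup|I|$ in the first step, and by the absolute values of the maximizers at $u=\pm1$ in the second.
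\end{proof}

Let $A$ be a box with $j$-th side $[\ell,\ell+h]$. For $t\in[0,1]$, put $A(t)=A\cap\{z_j\le\ell+th\}$ and
\[
\nu(t)=\frac{P(A(t))}{|A|},\qquad\psi(t)=\frac{P[(Y-\bar\mu(A))\1\{X\in A(t)\}]}{|A|h},
\]
where $P[\cdot]$ denotes integration. The normalized gain is
\begin{equation}\label{eq:Q}
Q(t)=\frac{G_A(j,\ell+th)}{|A|h^2}=\frac{\psi(t)^2}{\nu(t)}+\frac{(\psi(1)-\psi(t))^2}{\nu(1)-\nu(t)}-\frac{\psi(1)^2}{\nu(1)} .
\end{equation}

\begin{lem}[\textbf{Population cells}]\label{lem:geom}
Parts (i) and (ii) use only \textbf{(H0)} and \textbf{(H1)}.
\begin{enumerate}
\item[(i)] $Q$ is $C^3$ in $t$ and the endpoints of the sides of $A$, including for degenerate boxes, and $Q\asymp t(1-t)$. It is proportional to $t(1-t)$ when $h=0$, and equals $f(\x)a_j^2t(1-t)/4$ when $A=\{\x\}$. Every maximizer satisfies $t^*\in[c,1-c]$ and $t^*=1/2+O(h)$.
\item[(ii)] The $j$-th side of $A_l$ has length $\asymp2^{-K_j(l)}$. If $A_l$ is cut along $j$, then $K_j(l)\le K_i(l)+C_0$ for every candidate $i$. Moreover $K_j(l)\le l/m+C$ for all $j$ and $l$.
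\item[(iii)] Let $A=A_l$ be cut along $j$ at $\theta=\ell+t^*h$. Move the endpoints of its sides by at most $\eta=o(1)$, changing the side lengths by factors $1+o(1)$. Let $\Delta^-,\Delta^+$ be the moves of the left and right endpoints of side $j$. Then the new box satisfies \textbf{(H2)}(a), with a smaller constant, for a cut along $j$ at
\[
\theta+(1-t^*)\Delta^-+t^*\Delta^++O(h\eta).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $F$ be the face of $A$. Let $f_F(z_j)$ be the average of $f$ over $F$, and let $\mu_F$ be the regression function in \textbf{(H1)}. Parametrizing $F$ by the unit cube shows that both are $C^4$ in $z_j$ and the endpoints of $F$. The function
\[
u\mapsto\frac{\mu_F(\ell+uh)-\mu_F(\ell)}h=\int_0^u\partial\mu_F(\ell+vh)\,dv
\]
is therefore $C^3$ in all variables. Its slope is of order $1$ and has constant sign. Now $Q$ is $\nu(t)(\nu(1)-\nu(t))/\nu(1)$ times the squared difference of the means of this function on $[0,t]$ and $[t,1]$, weighted by $f_F(\ell+uh)$. Rescaling both intervals to $[0,1]$ shows that these means are $C^3$, and their difference is of order $1$. At $h=0$ the function is linear and the weight is constant. This gives the claims on $Q$. Those on $t^*$ follow from $Q\asymp t(1-t)$ and $\partial_tQ(t^*)=0$.

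(ii) A cut multiplies a side of length $h$ by a factor that lies in $[c,1-c]$ and equals $1/2+O(h)$. The successive lengths decay geometrically, so the errors are summable. By (i), the best gain along a side of length $h$ is of order $|A|h^2$, which gives the comparison of counts. At the last cut along $j$ up to level $l$, all $m$ candidates had counts at least $K_j(l)-1-C_0$. Hence $m(K_j(l)-1-C_0)\le l$.

(iii) By (i), each normalized gain changes by $O(\eta)$ in $C^2[0,1]$. So the gap between coordinates persists. By \textbf{(H2)}(a) and the bound on third derivatives, $Q$ is uniformly concave on a fixed neighborhood of $t^*$, and is below its maximum by a fixed amount elsewhere. So the quadratic margin persists, and $t^*$ moves by $O(\eta)$.
\end{proof}

If the cut $(j,r)$ divides $A_l$, Lemma~\ref{lem:geom}(ii) gives $b_{j,r}\asymp\beta_j(l)=\beta_j(l+1)$. With \textbf{(G1)}, it also gives
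\begin{equation}\label{eq:delta}
2^{K_j(l)}\beta_j(l)=\big(2^{l+2K_j(l)}/s\big)^{1/3}\le Cs^{-\varepsilon/3}\qquad\text{for all $j$ and all $l\le k$.}
\end{equation}

When $m=1$, the directions of the cuts are independent and uniform, and we use a change of measure. Under $\widetilde\P_j$, let the directions be independent, equal to $j$ with probability $1/(d\Lambda)$ and to each other coordinate with probability $2^{1/3}/(d\Lambda)$. For any function $U$ of the first $l$ directions,
\begin{equation}\label{eq:tilt}
\E_M[\beta_j(l)U]=s^{-1/3}\Lambda^l\,\widetilde\E_jU.
\end{equation}

Let $l_0=\lfloor k/2\rfloor$. Call a path \emph{good} if $\min_jK_j(l_0)\ge l_0/(2d)$. On a good path, $\diam A_{l_0}\le s^{-c}$.

\begin{lem}[\textbf{Numbers of cuts}]\label{lem:counts}
We have $\E_M\beta(l)\le Cs^{-1/3}\Lambda^l$ and $\E_M[\beta(k)\1\{\text{not good}\}]\le s^{-c}S$. If $m\ge2$, then $\sup_l\E_M2^{l/d-K_j(l)}<\infty$.
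\end{lem}

\begin{proof}
For $m=1$, use \eqref{eq:tilt} and Hoeffding's inequality, noting that every direction has tilted probability greater than $1/(2d)$. For $m\ge2$, the last claim gives $\E_M\beta(l)^3\le Cs^{-1}\Lambda^{3l}$ and $\P_M(\text{not good})\le C2^{-l_0/(2d)}$. The first two claims then follow from H\"older's inequality. It remains to prove the last claim.

Let $e_j=l/d-K_j(l)$, so that $\sum_je_j=0$. For a set $J$ of $i\ge1$ coordinates, let $e_J$ be the mean of $e_j$ over $J$. Call $J$ \emph{separated} if $i<d$ and $\min_Je_j>\max_{J^c}e_j+C_0$. By Lemma~\ref{lem:geom}(ii), a separated set receives the next cut whenever it contains a candidate. As $m\ge2$, this has probability at least $q=i(2d-i-1)/(d(d-1))$. With $\alpha=\log2$, the conditional expectation of $2^{e_J}$ is thus multiplied in one step by at most
\[
e^{\alpha/d}\big(1-q+qe^{-\alpha/i}\big)\le\exp\Big(\frac\alpha d-\frac{q\alpha}i+\frac{q\alpha^2}{2i^2}\Big)\le\vartheta<1.
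\]
Indeed, $\alpha<1$ and $q/i-1/d=(d-i)/(d(d-1))\ge q/(2i^2)$.

Fix $N>0$, and define $o_1=0$ and $o_{i+1}=(d+1)(o_i+N)+C_0$. Suppose that $i<d$ and $J$ is not separated. We claim that some $J'$ satisfies
\[
e_{J'}+o_{|J'|}\ge e_J+o_i+N.
\]
If no singleton does, then every $j\in J$ has $e_j<e_J+o_i+N$, and hence also $e_j\ge e_J-d(o_i+N)$. Some $j'\notin J$ then has $e_{j'}\ge e_J-d(o_i+N)-C_0$, and $J'=J\cup\{j'\}$ works.

Let $\Psi_l=\sum_J2^{e_J+o_{|J|}}$. The proper sets that are not separated contribute at most $2^{d-N}\Psi_l$. No term more than doubles in one step, and the term of the full set is constant. Therefore
\[
\E_M\Psi_{l+1}\le(\vartheta+2^{d+1-N})\E_M\Psi_l+2^{o_d}.
\]
For large $N$ this bounds $\E_M\Psi_l$ uniformly in $l$.
\end{proof}

\subsection{Variance of the limit variable}\label{app:gamma}

\begin{proof}[Proof of Proposition~\ref{prp:gamma}]
\emph{Step 1: moments.} Let $\zeta_{j,r}=(D_{j,r}-E_{j,r-1})/b_{j,r}$. Given the path and all noises except $W_{j,r}$, the shift $E_{j,r-1}$ is fixed. By (F1) and Brownian scaling, $\zeta_{j,r}$ then has Chernoff's law. So the $\zeta_{j,r}$ on one path are independent.

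Identify the $j$-th side after $r$ cuts with the dyadic interval of length $2^{-r}$ centered at $y_{j,r}$. The function $2\dist(2^{i-1}\cdot,\mathbb Z)$ vanishes at the endpoints created before the cut $(j,i)$, equals $1$ at that cut, and is affine on all later intervals. By induction,
\begin{equation}\label{eq:schauder}
D_{j,r}=\sum_{i\le r}\omega_j(i,r-1)b_{j,i}\zeta_{j,i},\qquad E_{j,r}=\sum_{i\le r}\omega_j(i,r)b_{j,i}\zeta_{j,i}.
\end{equation}
Set $b_{j,r}=0$ when $r>K_j$. Then
\[
\Gamma=\sum_{j,r}\Gamma^{j,r},\qquad\Gamma^{j,r}=a_j\E_M\big[\omega_j(r,K_j)b_{j,r}\zeta_{j,r}\big].
\]
The variable $\Gamma^{j,r}$ depends only on $W_{j,1},\dots,W_{j,r}$, and is centered given all noises except $W_{j,r}$. These variables are therefore orthogonal. Lemma~\ref{lem:counts} gives
\begin{equation}\label{eq:sumb}
\sum_{j,r}\E_Mb_{j,r}\le C\sum_{l\le k}\E_M\beta(l)\le CS.
\end{equation}
As $\|\zeta\|_q\le Cq^{1/3}$, part (i) follows from the inequalities of Minkowski and Jensen.

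\emph{Step 2: the first chaos.} Let $\chi$ be continuous with compact support, and fix a path. All innovations other than $\zeta_{j,r}$ are uncorrelated with $\int\chi\,dW_{j,r}$. Write $F=F_{j,r}$. This integral is the sum of
\[
\int\Big(|F|^{-1/2}\int_F\chi(u,z)\,dz\Big)dB_{j,r}(u)
\]
and a term independent of $B_{j,r}$ and of the other noises. Lemma~\ref{lem:argmax}(ii), applied conditionally on the other noises, yields
\[
\E\Big[b_{j,r}\zeta_{j,r}\int\chi\,dW_{j,r}\Big]=\frac{b_{j,r}^{3/2}}{2\sqrt{|F|}}\,\E\int_F\chi(D_{j,r},z)\,dz=\frac{2\sigma}{|a_j|\sqrt{sf(\x)}}\,\frac1{|F|}\,\E\int_F\chi(D_{j,r},z)\,dz.
\]
By \eqref{eq:schauder}, $D_{j,r}/b_j^\circ$ has density $\varphi_{j,r}$, where $b_j^\circ=(16\sigma^2/(sf(\x)a_j^2))^{1/3}$. Multiplying by $a_j\omega_j(r,K_j)$ and averaging over paths identifies the kernel of the first chaos of $\Gamma$. Its squared norm is
\[
V=\frac{4\sigma^2}{sf(\x)}\sum_j\frac{H_{j,k}}{b_j^\circ}=\frac{v_n}\rho .
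\]
By (F2), the first chaos of $\Gamma_\rho$ has variance $v_n$, and $\Var\Gamma_\rho\le v_n+\rho^2\Var\Gamma$. Also $s^{-2/3}\sum_jH_{j,k}\asymp V\le\Var\Gamma$. Part (ii) thus reduces to the two bounds
\[
\Var\Gamma\le Cs^{-2/3}R_k,\qquad\sum_jH_{j,k}\ge cR_k.
\]

\emph{Step 3: the upper bound.} For $m\ge2$ it is contained in part (i). Let $m=1$. Take two paths $M,M'$ that contain the cut $(j,r)$, with faces $F,F'$ and count vectors $\mathbf k,\mathbf k'$ just after that cut. By \textbf{(H2)}(b), the corresponding sides of $F$ and $F'$ are nested. The two Brownian motions therefore have correlation
\[
\varrho=\frac{|F\cap F'|}{\sqrt{|F||F'|}}\le C\,2^{-\|\mathbf k-\mathbf k'\|_1/2}.
\]
Under $\widetilde\P_j$, each value of the multinomial count vector at level $l$ has probability at most $Cl^{-(d-1)/2}$. Sum over the level at which $M'$ makes the cut and use \eqref{eq:tilt}. For every fixed $M$,
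\[
\E_{M'}[\varrho\,b'_{j,r}]\le Cs^{-1/3}\sum_{l=1}^k\Lambda^ll^{-(d-1)/2}\le CSk^{-(d-1)/2}.
\]
Applying (F2) conditionally on the other noises, we get
\begin{equation}\label{eq:pair}
\|\Gamma^{j,r}\|_2^2\le CSk^{-(d-1)/2}\,\E_M\big[b_{j,r}\|\zeta_{j,r}\|_2\big].
\end{equation}
Summation with \eqref{eq:sumb} gives the upper bound. The proof of \eqref{eq:pair} remains valid if $\zeta_{j,r}$ is replaced by any function of $B_{j,r}$ and the other noises that is conditionally centered and bounded in $L^2$.

\emph{Step 4: the lower bound.} Fix $j$ and a count vector $\mathbf k$. Consider the paths that end with counts $\mathbf k$ and whose last cut is along $j$. They share the face $F$ of that cut. Let $\mathcal E_{j,\mathbf k}$ consist of those with
\[
\sum_{r\le K_j}|F_{j,r}|^{-1/3}\le C_1|F|^{-1/3},
\]
where $C_1$ is a large constant. On these paths $\omega_j(K_j,K_j)=1/2$, and $\varphi_{j,K_j}$ gives mass at least $1/2$ to $\{|u|\le C|F|^{-1/3}\}$. All contributions inside the square in \eqref{eq:H} are nonnegative. We may drop the cross terms between different $\mathbf k$ and apply the Cauchy--Schwarz inequality, to obtain
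\[
H_{j,k}\ge c\sum_{\mathbf k}\big(\P_M(\mathcal E_{j,\mathbf k})\,|F|^{-1/3}\big)^2 .
\]

Let $m\ge2$. By Lemma~\ref{lem:counts} and Markov's inequality, with probability at least $1/2$ we have both $\max_j|K_j-k/d|\le C$ and $\sum_{l\le k}\beta(l)\le CS$. These paths lie in a bounded number of sets $\mathcal E_{j,\mathbf k}$, each with $|F|^{-1/3}\asymp\Lambda^k$. The bound follows.

Let $m=1$. By \eqref{eq:tilt}, $\P_M(\mathcal E_{j,\mathbf k})|F|^{-1/3}\asymp\Lambda^k\widetilde\P_j(\mathcal E_{j,\mathbf k})$ and $\widetilde\E_j[\beta_j(l)/\beta_j(k)]=\Lambda^{l-k}$. By the inequalities of Markov and Chebyshev, with tilted probability at least $c$ the path lies in some $\mathcal E_{j,\mathbf k}$ with $\mathbf k$ within $C\sqrt k$ of its tilted mean. There are $O(k^{(d-1)/2})$ such vectors. Hence $\sum_{\mathbf k}\widetilde\P_j(\mathcal E_{j,\mathbf k})^2\ge ck^{-(d-1)/2}$, which proves (ii).

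\emph{Step 5: normality for $m=1$.} The case $\rho\to0$ follows from (ii). Passing to subsequences, assume $c\le\rho\le\rho_0<1$. Fix $N$. Define $\zeta^N_{j,r}$ by running \eqref{eq:D} with $D_{j,i}$ set to $0$ for $i\le r-N$, and define $\Gamma^{j,r,N}$ accordingly.

By Lemma~\ref{lem:argmax}(i), the maximizer in \eqref{eq:D} is monotone in the shift. Its conditional mean equals the shift. Hence the $L^1$ distance between the maximizers for two shifts equals the $L^1$ distance between the shifts. It follows by induction that
\[
b_{j,r}\|\zeta_{j,r}-\zeta^N_{j,r}\|_1\le C\sum_{i\le r-N}b_{j,i}.
\]
Sum this over $r\le K_j$. A cut at level $l$ is counted at most $k-l$ times, and only if $l\le k-N$. By Lemma~\ref{lem:counts}, the average of the sum over paths is at most $CN\Lambda^{-N}S$. Now use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, H\"older's inequality, \eqref{eq:sumb}, and \eqref{eq:pair} for the differences. This gives
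\begin{equation}\label{eq:trunc}
\Big\|\Gamma-\sum_{j,r}\Gamma^{j,r,N}\Big\|_2^2\le C(N\Lambda^{-N})^{1/3}V.
\end{equation}

The variables $(\Gamma^{j,r,N})_\rho$, listed by $j$ and then by $r$, are $N$-dependent and uncorrelated. By \eqref{eq:tilt},
\[
\E_Mb_{j,r}\le Cs^{-1/3}\sum_{l\le k}\Lambda^l\,\widetilde\P_j(K_j(l)=r)\le CSk^{-1/2}.
\]
So \eqref{eq:pair} gives $\max_{j,r}\|\Gamma^{j,r,N}\|_2^2\le Ck^{-1/2}V$ and $\sum_{j,r}\|\Gamma^{j,r,N}\|_2^2\le CV$. With $q=1+1/\rho_0>2$, (F2) yields
\[
\sum_{j,r}\E\big|(\Gamma^{j,r,N})_\rho\big|^q\le\sum_{j,r}\|\Gamma^{j,r,N}\|_2^q=o(V^{q/2}).
\]
For large $N$, the variance of the sum is of order $V$, so (F4) applies. Letting $N\to\infty$ in \eqref{eq:trunc} proves (iii).
\end{proof}

\subsection{Expansion of a sample tree}

Write the empirical measure of the resample as $\widehat P=\sum_iw_i\delta_{Z_i}$. The weights sum to $1$ and are independent of the data. With overwhelming probability, $\max_iw_i\lesssim1/s$. Apply Bernstein's inequality given the weights, with a union bound over the boxes of a grid of mesh about $1/s$. Bracketing an arbitrary box between two grid boxes shows that, with overwhelming probability,
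\begin{equation}\label{eq:conc}
\big|(\widehat P-P)(X\in A,\,Y=y)\big|\lesssim\sqrt{|A|/s}+1/s\qquad\text{for all boxes $A$ and }y\in\{0,1\}.
\end{equation}
This bound applies to cells chosen from the data, so no sample splitting is needed. For a cut $(j,r)$ with position $\theta$, face $F$ and scale $b=b_{j,r}$, define
\[
\Xi(t)=\frac{-\sign(a_j)\sqrt s}{\sigma\sqrt{f(\x)|F|b}}\,(\widehat P-P)\Big[(Y-\mu(\x))\big(\1\{X_j\le\theta+bt\}-\1\{X_j\le\theta\}\big)\1\{X_{-j}\in F\}\Big].
\]

\begin{lem}\label{lem:tree}
On the event \eqref{eq:conc}, the following holds on every path.
\begin{enumerate}
\item[(i)] The sample branch of $\x$ uses the same coordinates and takes the same turns as the population branch. Its cut $(j,r)$ is at $\theta_{j,r}+\widehat D_{j,r}$, with $\widehat D_{j,r}=\widetilde O(b_{j,r})$.
\item[(ii)] Define $\widehat E$ from $\widehat D$ as $E$ is defined from $D$. Then
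\[
T=\bar\mu(A_k)+\sum_ja_j\widehat E_{j,K_j}+\widetilde O\big((s^{-c}+\diam A_k)\beta(k)\big).
\]
\item[(iii)] Let $L$ be a large fixed power of $\log s$. On a good path, for a cut made after level $l_0$, the point $\widehat D_{j,r}/b$ maximizes $\Xi(t)-(t-\widehat E_{j,r-1}/b)^2$ over $[-L,L]$ up to an error $s^{-c}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: one cut.} Let $A$ be any perturbation of $A_l$ as in Lemma~\ref{lem:geom}(iii). Take a candidate $j$ with side $h$, and put $\delta=(s|A|h^2)^{-1/3}$. Then $\delta h\asymp\beta_j(l)$, and $\delta\le s^{-c}$ by \eqref{eq:delta}. Define $\widehat\nu,\widehat\psi,\widehat Q$ with $\widehat P$ in place of $P$, keeping the constant $\bar\mu(A)$. Formula \eqref{eq:Q} also holds for them. By \eqref{eq:conc}, the increments over an interval of length $\tau$ satisfy
\begin{equation}\label{eq:incr}
|\Delta(\widehat\psi-\psi)|+h^{-1}|\Delta(\widehat\nu-\nu)|\lesssim\delta^{3/2}\sqrt\tau+\delta^3h.
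\end{equation}

We first show that $\sup_t|\widehat Q-Q|\lesssim\delta^{3/2}$, including near the ends of the side. Let $L_1$ be a large power of $\log s$. If $t\le L_1\delta^3h^2$, then $\widehat\psi^2/\widehat\nu\le\widehat\nu/h^2\lesssim\delta^3$, because the labels are bounded. The same holds for $\psi^2/\nu$. For larger $t$, we have $|\widehat\nu-\nu|\le\nu/2$, $\nu\asymp t$ and $|\psi|\le Ct$, and both errors are $\widetilde O(\delta^{3/2}\sqrt t)$. Hence $|\widehat\psi^2/\widehat\nu-\psi^2/\nu|\lesssim\delta^{3/2}$. The other two terms of \eqref{eq:Q} are handled in the same way.

By Lemma~\ref{lem:geom}, the sample therefore chooses the population coordinate, which we now call $j$. Its normalized cut $\widehat t$ is within $o(1)$ of the maximizer $t^*$ of $Q$ for the box $A$. Near $t^*$, the right side of \eqref{eq:Q} is a smooth function of its four arguments, and $\psi,\nu$ are Lipschitz. With $\tau=|t-t^*|$ and increments taken from $t^*$ to $t$, Taylor's formula and \eqref{eq:incr} give
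\begin{equation}\label{eq:taylor}
\Delta(\widehat Q-Q)=q_1\,\Delta(\widehat\psi-\psi)+q_2\,\Delta(\widehat\nu-\nu)+\widetilde O(\delta^{3/2}\tau+\delta^3).
\end{equation}
Here $q_1=2(\bar\mu(A^-)-\bar\mu(A^+))/h$ at the cut $t^*$, and $q_1,q_2$ are bounded. At $t=\widehat t$, the margin gives $c\tau^2\lesssim\delta^{3/2}\sqrt\tau+\delta^3$. Thus $|\widehat t-t^*|\lesssim\delta$.

\emph{Step 2: all levels.} Let $u_l$ be the maximum, over $j$ and the two endpoints of side $j$, of the absolute displacement at level $l$ divided by $\beta_j(l)$. As long as $u_l\lesssim1$, Step 1 applies by \eqref{eq:delta}. For the chosen coordinate, $\beta(l)\le Ch^{-1/3}\beta_j(l)$. Lemma~\ref{lem:geom}(iii) with $\eta=u_l\beta(l)$ then gives
\[
u_{l+1}\le(1+Ch^{2/3})u_l+L_2,
\]
where $L_2$ is a power of $\log s$ that comes from Step 1 and does not depend on $u_l$. Along each coordinate the lengths $h$ decay geometrically, so the product of the factors is bounded. Hence $u_l\le CkL_2$. By \eqref{eq:delta} and \textbf{(H2)}(c), each displacement is smaller than $|x_j-\theta_{j,r}|$, so $\x$ stays on the same side of the cut. This closes the induction and proves (i).

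\emph{Step 3: the leaf.} By \eqref{eq:conc}, $T$ differs from the value of $\bar\mu$ on the sample leaf by $\widetilde O(\sqrt{2^k/s})$. By \eqref{eq:delta}, $\sqrt{2^k/s}\le s^{-c}\beta(k)$. The function $\bar\mu$ is $C^2$ in the endpoints of the sides. On boxes $A\ni\x$, its derivative in either endpoint of side $j$ is $a_j/2+O(\diam A)$. This proves (ii).

\emph{Step 4: the local form of the gain.} Let $A$ be the sample cell of a cut as in (iii), so that $\diam A\le s^{-c}$. Then $q_1=-a_j+O(s^{-c})$ and $\partial_t^2Q=-f(\x)a_j^2/2+O(s^{-c})$. By Lemma~\ref{lem:geom}, $G_A(j,\cdot)$ is maximal at $\theta+\widehat E_{j,r-1}+\widetilde O(h^{2/3}b)$.

Use \eqref{eq:taylor} for $\tau\lesssim\delta$. The remainder and the $\nu$ term are $O(s^{-c}\delta^2)$, the latter because of the factor $h$ in \eqref{eq:incr}. Replacing $\bar\mu(A)$ by $\mu(\x)$ costs the same order. So does replacing the sample face by $F$, since this changes the domain of integration by at most $2d$ boxes of volume $\widetilde O(s^{-c}|F|b)$, to which \eqref{eq:conc} applies. By the definition of $b$, we obtain, uniformly in $|t|\le L$,
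\[
\frac{4\,\widehat G_A(j,\theta+bt)}{f(\x)a_j^2|F|hb^2}=\text{constant}+\Xi(t)-\big(t-\widehat E_{j,r-1}/b\big)^2+O(s^{-c}).
\]
This proves (iii).
\end{proof}

\subsection{Coupling of the forest}\label{app:coupling}

\begin{proof}[Proof of Proposition~\ref{prp:coupling}]
Take $N_1=\lceil k^{2N}\rceil$ independent resamples, with weights $w^1,\dots,w^{N_1}$. By Chebyshev's inequality, with probability $1-O(s^{-c})$,
\[
s\sum_iw_i^vw_i^{v'}=\rho+(1-\rho)\1\{v=v'\}+O(s^{-1/3})\qquad\text{for all }v,v'.
\]
For subsampling, this is concentration of the hypergeometric overlap. For the bootstrap, the sum of the squared multiplicities has mean $2n-1$, the sum of the products of two independent multiplicities has mean $n$, and both have variance $O(n)$. This explains the convention $s=n/2$. We condition on such weights, with $\max w_i^v\lesssim1/s$. For other weights we use any coupling.

\emph{Step 1: the noises.} Let $W^v=\sqrt\rho\,W+\sqrt{1-\rho}\,W'^v$ with independent copies $W'^v$. Consider the processes $\Xi$ on $[-L,L]$, for all resamples and all cuts made after level $l_0$ on good paths. By \textbf{(H2)}(b), a face is determined by a count vector. So there are only $\widetilde O(1)$ distinct processes.

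We claim that their covariances agree, up to $s^{-c}$, with those of the Brownian motions $b^{-1/2}B_{j,r}(b\,\cdot)$ built from the $W^v$. Each process depends on the data in the slab $\{|z_j-\theta_{j,r}|\le Lb,\ z_{-j}\in F\}$. On this slab,
\[
f(z)\,\E[(Y-\mu(\x))^2\mid X=z]=f(\x)\sigma^2+O(s^{-c}),
\]
and products of means contribute $O(s^{-c})$. This proves the claim for two processes with the same $(j,r)$.

For the other pairs, note that $Lb\le s^{-c}|x_j-\theta_{j,r}|$ by \eqref{eq:delta} and \textbf{(H2)}(c). If $r<r'$, Lemma~\ref{lem:geom} gives $|\theta_{j,r}-\theta_{j,r'}|\ge c2^{-r'}\ge c|x_j-\theta_{j,r'}|$. Both distances to $x_j$ are then $O(|\theta_{j,r}-\theta_{j,r'}|)$, so the slabs are disjoint. Suppose instead that a slab for $(j,r)$ meets a slab for another coordinate. The $j$-th side of the second slab contains $x_j$, so its length is at least $|x_j-\theta_{j,r}|/2$. The intersection is thus a fraction $O(s^{-c})$ of the second slab. The claim follows.

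Restrict all processes to a grid of mesh $\eta=s^{-c_1}$. This gives a sum of independent centered vectors of dimension $\widetilde O(1/\eta)$. Their entries are $\widetilde O((s|F|b)^{-1/2})=O(s^{-c})$, since $s|F|b\asymp(s|F|)^{2/3}\ge c(s2^{-k})^{2/3}$. The sum of third moments in (F3) is therefore $\widetilde O(\eta^{-3/2}s^{-c})$. For small $c_1$, the two parts of (F3) couple this vector with its Brownian counterpart, with error $O(\eta)$ and failure probability $O(s^{-c})$. We complete the white noises by sampling from their conditional law. Between grid points, the oscillations are $\widetilde O(\sqrt\eta+s^{-c})$, by \eqref{eq:conc} and the Brownian modulus of continuity. Thus, with probability $1-O(s^{-c})$, every $\Xi$ is uniformly within $s^{-c}$ of its Brownian motion.

\emph{Step 2: the cuts.} Fix a resample and a good path. Take $L$ large enough that $|\widehat E_{j,r-1}|\le Lb/2$. By Lemma~\ref{lem:argmax}(i) and (F1), with overwhelming probability the Brownian maximizers for all shifts in $[-L/2,L/2]$ lie in $[-L,L]$. Combine this with Lemma~\ref{lem:tree}(iii) and Step 1. For some $\eta_1=s^{-c}$, with probability $1-O(s^{-c})$, each $\widehat D_{j,r}/b$ after level $l_0$ maximizes
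\[
b^{-1/2}B_{j,r}(bt)-\big(t-\widehat E_{j,r-1}/b\big)^2
\]
over $\R$ up to an error $\eta_1^2$.

The shift $\widehat E_{j,r-1}$ need not be independent of $B_{j,r}$, so we bracket it. For cuts up to level $l_0$, put $D^\pm_{j,r}=\pm L\beta(l_0)$. For later cuts, solve \eqref{eq:D} with the shift $E^\pm_{j,r-1}\pm\eta_1b$, and add $\pm\eta_1b$ to the maximizer to obtain $D^\pm_{j,r}$. Here $E^\pm$ is formed from $D^\pm$. For large $L$, both $D$ and $\widehat D$ lie between $D^-$ and $D^+$ up to level $l_0$, with overwhelming probability. By Lemma~\ref{lem:argmax}(i) and induction, this then holds at all levels, with probability $1-O(s^{-c})$.

The brackets depend only on the white noises, so (F1) gives $\E D^\pm_{j,r}=\E E^\pm_{j,r-1}\pm2\eta_1b$. Consequently,
\[
\E\big[E^+_{j,K_j}-E^-_{j,K_j}\big]\lesssim\beta(l_0)+\eta_1\beta(k).
\]

\emph{Step 3: the forest.} For a given path, let $\Delta=T-\bar\mu(A_k)-\sum_ja_jE_{j,K_j}$. On every path, $\|\Delta\|_8\lesssim\beta(k)$, by Lemma~\ref{lem:tree}, \eqref{eq:schauder} and $0\le T\le1$. On good paths, Step 2 and Lemma~\ref{lem:tree}(ii) give $\|\Delta\|_1\lesssim\beta(l_0)+s^{-c}\beta(k)$, the $L^8$ bound taking care of the failure events. Lemma~\ref{lem:counts} now gives $\E_M\|\Delta\|_1\lesssim s^{-c}S$ and $\E_M\|\Delta\|_8\lesssim S$. By interpolation and H\"older's inequality,
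\[
\|\bar T^v-t_0-\Gamma(W^v)\|_4\le\big(\E_M\|\Delta\|_1\big)^{1/7}\big(\E_M\|\Delta\|_8\big)^{6/7}\le s^{-c}S.
\]
With Proposition~\ref{prp:gamma}(i), this proves the first claim.

Given the data, the $\bar T^v$ are independent with mean $\hmu(\x)$. Given $W$, the $\Gamma(W^v)$ are independent with mean $\Gamma_\rho$. Each of the two averages over $v$ is thus within $CS/\sqrt{N_1}$ of its conditional mean in $L^2$. This proves the second claim.
\end{proof}

\section{Proof of Proposition~\ref{prp:ex}}\label{app:ex}

Condition \textbf{(H1)} is immediate in both cases, so Lemma~\ref{lem:geom}(i) and (ii) apply.

(i) The ratio $G_A(j,t)/(|A|\lambda_j^2)$ depends only on $t$, $\mu_j$ and the $j$-th side of $A$. This gives \textbf{(H2)}(b), with cuts that do not depend on $\lambda$. The first inequality of \textbf{(H2)}(a) holds uniformly on short intervals by Lemma~\ref{lem:geom}(i), and on the finitely many others by assumption.

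Let $\mathcal G_{j,r}$ be the maximum of this ratio after $r$ cuts along $j$. The proof of Lemma~\ref{lem:geom}(ii) shows that $2^r$ times the side length converges to a positive limit. Hence so does $4^r\mathcal G_{j,r}$. For each $\x$ and $i\ne j$, the ratios $\mathcal G_{j,r}/\mathcal G_{i,r'}$ therefore have a countable closure in $(0,\infty)$. The second inequality of \textbf{(H2)}(a) holds whenever each $\lambda_i^2/\lambda_j^2$ avoids the corresponding closure. By Fubini's theorem, for almost every $\lambda$ this is true at almost every $\x$. In the linear model the ratios are the integer powers of $4$.

(ii) The stated transformations do not change the cuts. Let $\eta$ be the radius of the neighborhood. Uniformly over boxes, $Q$ is within $O(\eta)$ of $\lambda_j^2t(1-t)/4$ in $C^3$. So $Q$ is uniformly concave. Moreover $\partial_tQ(1/2)$ vanishes at $h=0$, and $\partial_h\partial_tQ=O(\eta)$, so $t^*=1/2+O(\eta h)$. The sides of $A_l$ thus have lengths $2^{-K_j(l)}(1+O(\eta))$. The best gains are
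\[
|A_l|\,\lambda_j^2\,4^{-K_j(l)}(1+O(\eta))/16 .
\]
Non-resonance gives \textbf{(H2)}(a) for small $\eta$. There is only one path, so \textbf{(H2)}(b) holds.

It remains to check \textbf{(H2)}(c). As $\x$ varies, the cuts $(j,r)$ divide disjoint intervals in case (i) and disjoint cells in case (ii), of length $\asymp2^{-r}$ along $j$. The points within $r^{-2}2^{-r}$ of their cut $(j,r)$ therefore have measure $O(r^{-2})$. The Borel--Cantelli lemma concludes the proof, since almost no point lies on a cut. \qed

\section{Proof of Theorems~\ref{th:is} and~\ref{th:small}}\label{app:imb}

\begin{proof}[Proof of Theorem~\ref{th:is}]
Rebalancing multiplies the odds of every marginal regression function by $1/\pi$. So \textbf{(H0)} and \textbf{(H1)} hold for the rebalanced law. A tree is now grown from $\sum_iw_i\xi_i\delta_{Z_i}$. The expectation of this measure has covariate density $f'$ and regression function $\mu'$. Its total mass is not $1$, which does not matter because the gain is homogeneous in the measure. Hence Lemmas~\ref{lem:geom} to~\ref{lem:tree} hold with $f'$, $a_j'=\partial_j\mu'(\x)$ and $\sigma'^2=\mu'(\x)(1-\mu'(\x))$.

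At $\x$ we have $\gamma=\pi/(\mu+\pi(1-\mu))$, and
\[
f'\sigma'^2=\gamma f\sigma^2,\qquad\frac{a_j'}{\sigma'^2}=\frac{a_j}{\sigma^2},\qquad\text{so that}\qquad\frac{\sigma'^2}{sf'a_j'^2}=\frac{\sigma^2}{\gamma sfa_j^2}.
\]
The scales $b_{j,r}$ are therefore given by the original formula with $\gamma s$ in place of $s$.

In the proof of Proposition~\ref{prp:coupling}, only the covariance between two different resamples can change. With shared marks, their correlation is still $\rho=(\gamma s)/(\gamma n)$. With independent marks $\xi,\widetilde\xi$, the covariance density at $\x$ is
\[
f\,\E\big[\xi\widetilde\xi\,(Y-\mu')^2\mid X=\x\big]=f\big(\mu(1-\mu')^2+\pi^2(1-\mu)\mu'^2\big)=\gamma f'\sigma'^2 .
\]
The correlation is then $\gamma\rho=(\gamma s)/n$.

Under subsampling, the forest is still a U-statistic. Shared marks are treated as part of the observations, and independent marks are integrated into the kernel. The first-chaos variance is still proportional to $\rho$. So the proof of Theorems~\ref{th:clt} and~\ref{th:law} applies to $\hmu_{\rm RB}(\x)$, with these scales and correlations and with the coefficients $a_j'$ in $\Gamma$.

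Finally, $g$ is $C^2$ on $[0,1]$, $\E\hmu_{\rm RB}(\x)\to\mu'(\x)$, and $a_j$ is $a_j'$ times the derivative of $g$ at $\mu'(\x)$. A U-statistic is an average of means of $\lfloor n/s\rfloor$ independent copies of its kernel. Hence
\[
\|\hmu_{\rm RB}(\x)-\E\hmu_{\rm RB}(\x)\|_4\le C\sqrt\rho\,S .
\]
For the bootstrap, the same bound follows from Jensen's inequality. The remainder in the first-order Taylor expansion of $g$ at $\E\hmu_{\rm RB}(\x)$ thus has $L^2$ norm $O(\rho S^2)=o(\sqrt{v_n'})$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Dividing the labels by $p$ does not change the cuts. The functions
\[
f=pf_1+(1-p)f_0,\qquad\mu/p=f_1/f
\]
are bounded in $C^4$, and $f$ is bounded below, uniformly in $p\in(0,p']$. Let $\mathcal L(t)=\int_Ff_1/\int_Ff_0$, where the integrals are taken at $z_j=t$. The marginal regression function of $Y/p$ has derivative
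\[
\frac{(1-p)\,\partial_t\mathcal L}{(p\mathcal L+1-p)^2}.
\]
By \textbf{(H1)} for the rebalanced law, it is bounded away from zero uniformly in $p$, $t$ and $F$. The constants of Lemma~\ref{lem:geom}(ii) are therefore uniform in $p$.

The variance bounds of Section~\ref{app:gamma} use only these constants, apart from the factors $(a_jb_j^\circ)^2$ attached to the coordinates. Since $a_j=\sigma^2\partial_j\log(f_1/f_0)(\x)$, Theorem~\ref{th:law} gives
\[
\Var\hmu(\x)\asymp\Big(\frac{\sigma^4}{f(\x)}\Big)^{2/3}\frac{s^{1/3}R_k}{n}
\]
for large $n$, with constants independent of $p$. By Theorem~\ref{th:is}, the same holds for $\hmu_{\rm IS}(\x)$ with an additional factor $\gamma^{1/3}$ or $\gamma^{-2/3}$. Finally $1-\mu'(\x)\le\gamma\le1$, and $\mu'$ does not depend on $p$.
\end{proof}

\end{document}
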